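# One Convex Step Suffices for Oracle Variable Selection in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether convex optimization can select variables exactly at the optimal signal strength when $p\gg n$. The two-step theory of Zhang, Jeng and Liu (2008) needs an $\ell_\infty$-consistent initial estimator, and its signal condition grows with the square root of the sparsity $s$. For general fixed designs, later work removes this factor by nonconvex optimization or by solving about $\log s$ convex programs in succession. We construct an explicit penalty that makes penalized least squares strongly convex on all of $\mathbb R^p$ under a restricted eigenvalue condition. Its minimizer is exactly the oracle least squares estimator once the nonzero coefficients are of order $\sqrt{\log p/n}$, with the sharp constant for nearly isometric designs. The initial estimator may be arbitrarily wrong in $k$ coordinates, provided the eigenvalue condition holds at order $k\log(1+p/k)$. When $k\ge s$ no initial estimator is needed, and the resulting estimator is a Lipschitz function of the response. We also show that, among monotone penalties that do not depend on the data, the logarithmic factor in the eigenvalue condition is unavoidable.

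## I. Introduction

Suppose that we observe

$$Y=X\beta^*+\epsilon, \tag{1.1}$$

where $X\in\mathbb R^{n\times p}$ is a fixed matrix whose columns satisfy $\|X_j\|_2^2\le n$, and $\epsilon\sim N(0,\sigma^2I)$. Write $\Sigma=X^TX/n$, $S=\mathsf{supp}(\beta^*)$, $s=|S|\ge1$ and $\rho=\min_{j\in S}|\beta_j^*|$. All of these may depend on $n$. Our target is the oracle estimator $\beta^o$, the least squares fit on the columns in $S$. Even for an orthogonal design, recovering $S$ requires $\rho$ to be at least of order $\sigma\sqrt{\log p/n}$.

The Lasso (Tibshirani, 1996) is a convex program, but it recovers $S$ only under the irrepresentable condition (Zhao and Yu, 2006), and convex penalties bias large coefficients (Bellec, 2018). The SCAD (Fan and Li, 2001) and the MCP (C.-H. Zhang, 2010) avoid this bias by being flat away from zero. When $p>n$, however, their criteria cannot be convex, because they are bounded and nonconstant along any line in the null space of $X$.

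Two-step procedures aim at the benefits of both approaches. Zhang, Jeng and Liu (2008) start from an estimator $\widehat\beta$ with $\|\widehat\beta-\beta^*\|_\infty=O_p(\delta)$ and $\delta=o(\rho)$. They assume that the smallest eigenvalue of $\Sigma_{SS}$ is bounded below and that

$$\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty=O(1),\qquad \frac{\lambda\sqrt s}{\rho^2}\to0,\qquad \frac1\rho\sqrt{\frac{s\log s}{n}}\to0,\qquad \frac\delta\lambda\sqrt{\frac{\log p}{n}}\to0 . \tag{1.2}$$

Their Theorems 2.2 and 2.5 state that the nonnegative Garrote (Breiman, 1995) and the adaptive Lasso (Zou, 2006) with penalty level $\lambda$ are then sign consistent. They also treat hard-thresholding, and they show that the Ridge estimator is a valid first step when $\beta^*$ lies close to the row space of $X$.

Subsequent results for fixed designs under restricted or sparse eigenvalue conditions fall into three groups.

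* **A bounded number of convex programs.** The guarantees for the adaptive and thresholded Lasso (van de Geer et al., 2011) and for the local linear approximation (Fan et al., 2014) require $\rho\gtrsim\sigma\sqrt{s\log p/n}$.
* **A growing number of convex programs.** The optimal order $\sigma\sqrt{\log p/n}$ is reached after about $\log s$ reweighted Lasso steps (T. Zhang, 2013; Fan et al., 2018).
* **Nonconvex methods.** The optimal order is also reached by suitable local solutions of concave penalized problems (C.-H. Zhang, 2010; Wang et al., 2014; Feng and Zhang, 2019), by the unique stationary point under a side constraint (Loh and Wainwright, 2017), and by iterative hard thresholding, with sharp constants under restricted isometry (Ndaoud, 2020).

More recently, Ghosh et al. (2026) used a logarithmic penalty in the second step to gain robustness against a poor initial estimator. Chen et al. (2026) obtained optimal $\ell_\infty$ rates for isotropic random designs drawn independently of $\beta^*$. There are also nonconvex penalties that keep the least squares criterion convex (Selesnick, 2017; Liu et al., 2023). We know of no result showing that one of them yields the oracle estimator under an eigenvalue condition alone.

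In this paper we show that a single convex step attains the optimal signal strength. Section 2 constructs this step. It needs neither $\ell_\infty$-consistency of the initial estimator nor the first condition in (1.2), and its signal condition has no factor $\sqrt s$. Instead it needs a restricted eigenvalue condition whose order is governed by the number of mistakes of the initial estimator. Section 3 treats initial estimators, including the option of using none. In that case the order required is $s\log(1+p/s)$, a logarithmic factor more than nonconvex methods need. With the Lasso as first step, order $s$ is enough at a cost of at most $\sqrt{\log p}$ in signal strength. With $O(\log\log p)$ steps there is no such cost. Section 4 proves that the logarithmic factor is inherent in the one-step approach. Proofs are collected in the Appendix.

## II. A Convex Second Step for Variable Selection

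We use the initial estimator $\widehat\beta$ only through the set

$$A=\{j:|\widehat\beta_j|>\theta\}, \tag{2.1}$$

where $\theta\ge0$ is a threshold. We write $A\triangle S$ for the symmetric difference.

**Assumption 1** *For a given integer $0\le k\le p$, we have $P(|A\triangle S|\le k)\to1$.*

If $\theta\le\rho/2$, every $j\in A\triangle S$ has $|\widehat\beta_j-\beta_j^*|\ge\theta$. An $\ell_\infty$-consistent estimator therefore satisfies Assumption 1 with $k=0$. For general $k$ the estimator may be arbitrarily wrong in $k$ coordinates, and for $k\ge s$ we may take $\widehat\beta=0$. No independence between $A$ and $Y$ is required.

**Assumption 2** *There are numbers $\kappa>0$ and $m>0$ such that*

$$h^T\Sigma h\ \ge\ \kappa\Big(\|h\|_2^2-\frac1m\|h_{S^c}\|_1^2\Big)\qquad\text{for all }h\in\mathbb R^p. \tag{2.2}$$

This is a restricted eigenvalue condition of order $m$: it holds whenever $h^T\Sigma h\ge\kappa\|h\|_2^2$ on the cone $\|h_{S^c}\|_1\le\sqrt m\|h\|_2$. It involves no upper eigenvalue, and it remains true if $\kappa$ is decreased.

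We allow $m$ to be smaller than $s$. For small $m$ the assumption reduces to a lower bound $\Lambda\in(0,1]$ on the eigenvalues of $\Sigma_{SS}$. Indeed $\Lambda\|h_S\|_2^2\le2h^T\Sigma h+2\|h_{S^c}\|_1^2$, which gives (2.2) with $\kappa=\Lambda/2$ and $m=\Lambda/3$.

The familiar form of the condition has $\|h\|_1$ in place of $\|h_{S^c}\|_1$. For $m>2s$ that form implies (2.2) with constants $\kappa(1-2s/m)$ and $m/2-s$. Gaussian designs with well-conditioned covariance satisfy it with high probability, with $\kappa\asymp1$ and $m\asymp n/\log p$ (Raskutti et al., 2010).

### A. The Penalty

Fix a slack parameter $\eta\in(0,1/5]$ and a penalty level $\lambda>0$, and put $\gamma=(1-\eta)\kappa$. For $k\ge1$ let $\ell=\log(1+p/k)$. Define $H:[0,\infty)\to[0,\infty)$ by $H(0)=0$ and

$$H'(u)=\begin{cases}1+\dfrac{\eta}{\ell}\log\Big(1+\dfrac{pu}{\eta k}\Big), & 0\le u\le\eta,\\[2mm] (1+2\eta-u)_+, & u\ge\eta .\end{cases} \tag{2.3}$$

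The two pieces agree at $u=\eta$. The function $H$ is convex on $[0,\eta]$, concave afterwards, and equal to a constant $H_\infty$ on $[1+2\eta,\infty)$. For $\mu>0$ set

$$\varphi_\mu(t)=\frac{\mu^2}{\gamma}H\Big(\frac{\gamma|t|}{\mu}\Big),\qquad \psi(t)=\int_0^{|t|}(\lambda-\gamma x)_+\,dx .$$

The function $\psi$ is the MCP. Our penalty is

$$\Omega(b)=\sum_{j\in A}\psi(b_j)+\max_{\mu\ge\lambda}\Big\{\sum_{j\notin A}\varphi_\mu(b_j)-\frac{kH_\infty}{\gamma}(\mu^2-\lambda^2)\Big\}. \tag{2.4}$$

For $k=0$ we replace the second term by the constraint $b_{A^c}=0$, and we also allow $\lambda=0$. The *convexified estimator* is

$$\widehat\beta^{Con}=\arg\min_b F(b),\qquad F(b)=\frac1{2n}\|Y-Xb\|_2^2+\Omega(b). \tag{2.5}$$

The penalty combines two devices. The maximization raises the level $\mu$ until $b_{A^c}$ has, in effect, $O(k)$ nonzero entries on that scale. For such vectors, the logarithm in (2.3) supplies curvature proportional to the squared $\ell_1$ norm on the small coordinates. This offsets the negative term in (2.2). Neither device acts at a sparse vector with large entries, so neither biases the oracle estimator.

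The ingredients have separate histories. Balancing the concavity of a penalty against the curvature of the loss is the principle behind the MCP (C.-H. Zhang, 2010). With $A=\emptyset$ and $\eta=\lambda=0$, formula (2.4) becomes the quadratic envelope of a cardinality constraint (Carlsson et al., 2020), which is closely related to the $k$-support norm (Argyriou et al., 2012). The strong convexity of entropy in the $\ell_1$ norm is standard in mirror descent (Beck and Teboulle, 2003).

### B. Convexity

For $k\ge1$ we require

$$m\ \ge\ \frac{13k}{\eta}\max\Big\{\log\Big(1+\frac pk\Big),\ \frac1\eta\Big\}. \tag{2.6}$$

For $k=0$ this condition is void. Write $\|h\|_*^2=h^T\Sigma h+\kappa\|h\|_2^2$.

**Theorem 2.1.** *(Global Convexity) Suppose that (2.2) holds for some set $S$, possibly empty, that (2.6) holds, and that $|A\setminus S|\le k$. Then for every $Y\in\mathbb R^n$ the function*

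$$b\mapsto F(b)-\frac\eta8\|b\|_*^2 \tag{2.7}$$

*is convex on $\mathbb R^p$. In particular $F$ is strongly convex and has exactly one minimizer.*

The conclusion holds on the whole space, although $\Sigma$ may have rank far below $p$ and $\Omega$ is not convex. There is no side constraint and no bound on the size of $\beta^*$.

The criterion is also easy to evaluate. The proof shows that the maximizing $\mu$ is found by a monotone one-dimensional search, and that differentiating with $\mu$ held fixed gives a subgradient. General convex methods, such as the ellipsoid method, therefore approximate $\widehat\beta^{Con}$ in polynomial time.

### C. Oracle Property

We first give a deterministic statement.

**Lemma 2.2.** *Suppose that Assumption 2 and (2.6) hold and that $|A\triangle S|\le k$. If $k\ge1$, suppose also that*

$$\frac1n\|X^T(Y-X\beta^o)\|_\infty\le\lambda . \tag{2.8}$$

*Let $w$ be the number of $j\in S$ with $|\beta^o_j|<(1+4\eta)\lambda/\kappa$. Then*

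$$\|\widehat\beta^{Con}-\beta^o\|_2\le\frac{5\lambda\sqrt w}{\eta\kappa}. \tag{2.9}$$

Only the weak coefficients contribute to the distance from the oracle. When there are none, we obtain our main result.

**Theorem 2.3.** *(Oracle Property) Suppose that Assumption 2 and (2.6) hold. Let $t>0$ and*

$$\lambda\ge\sigma\sqrt{\frac{2(\log p+t)}{n}},\qquad \rho>\frac{(1+4\eta)\lambda}{\kappa}+\sigma\sqrt{\frac{2(\log s+t)}{n\kappa}} . \tag{2.10}$$

*Then*

$$P\Big(\widehat\beta^{Con}=\beta^o\ \text{ and }\ \mathsf{sign}(\widehat\beta^{Con})=\mathsf{sign}(\beta^*)\Big)\ \ge\ 1-2e^{-t}-P(|A\triangle S|>k). \tag{2.11}$$

*If $k=0$, the lower bound on $\lambda$ may be omitted.*

Under Assumption 1 the right side tends to one as $t\to\infty$. The law of $\widehat\beta^{Con}_S$ then approaches $N(\beta_S^*,\sigma^2\Sigma_{SS}^{-1}/n)$ in total variation, so asymptotic normality needs no further condition.

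The hypotheses of Zhang, Jeng and Liu (2008) fall under the case $k=0$. With $\lambda=0$ the procedure is then simply hard-thresholding followed by refitting. The new content is the case $k\ge1$. A relevant variable with $\widehat\beta_j=0$ is lost for good by the Garrote, the adaptive Lasso and hard-thresholding. The step (2.5) recovers up to $k$ such variables and estimates them without shrinkage.

## III. Initial Estimators

The simplest choice is $\widehat\beta=0$, which turns (2.5) into a one-step procedure.

**Corollary 3.1.** *(No Initial Estimator) Take $A=\emptyset$ and $k\ge s$, and suppose that Assumption 2 and (2.6) hold.*

*(a) Under (2.10), with probability at least $1-2e^{-t}$, the estimator $\widehat\beta^{Con}$ equals $\beta^o$ and has the signs of $\beta^*$.*

*(b) If $p\to\infty$ and $m/(k\ell)\to\infty$, then $\eta$ and $\lambda$ can be chosen so that this probability tends to one whenever, for some fixed $c>0$,*

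$$\rho\ge(1+c)\frac{\sigma}{\sqrt n}\Big(\frac{\sqrt{2\log p}}{\kappa}+\sqrt{\frac{2\log s}{\kappa}}\Big). \tag{3.1}$$

*(c) For all $Y,Y'\in\mathbb R^n$,*

$$\|\widehat\beta^{Con}(Y)-\widehat\beta^{Con}(Y')\|_*\le\frac{4}{\eta\sqrt n}\|Y-Y'\|_2 . \tag{3.2}$$

As $\kappa\to1$, the level in (3.1) becomes $\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt n$. For $s\le p/2$ this is, to first order, the threshold for exact recovery under an orthogonal design (Butucea et al., 2018), so the constant cannot be lowered.

Fan and Li (2001) asked that a penalized estimator be sparse, unbiased for large coefficients, and continuous in the data. Parts (a) and (c) provide these properties for $p\gg n$, with continuity on the whole sample space.

A nontrivial initial estimator lowers $k$ and thereby weakens (2.6). We next consider the Lasso and its reweighted iterates. Fix $R\ge1$ and let $A_0=\emptyset$. For $r\ge1$ define

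$$\widehat\beta^{(r)}\in\arg\min_b\Big\{\frac1{2n}\|Y-Xb\|_2^2+2\lambda\sum_{j\notin A_{r-1}}|b_j|\Big\},\qquad A_r=\Big\{j:|\widehat\beta^{(r)}_j|>\frac{4R\lambda}{\kappa}\Big\}. \tag{3.3}$$

Thus $\widehat\beta^{(1)}$ is the ordinary Lasso. The following contraction is essentially that of T. Zhang (2013). We prove it under Assumption 2 for completeness.

**Lemma 3.2.** *Suppose that Assumption 2 holds with $m\ge8s$, that (2.8) holds, and that $\min_{j\in S}|\beta_j^o|\ge8R\lambda/\kappa$. Then $|A_r\triangle S|\le sR^{-2r}$ for all $r\ge0$.*

The multi-stage method iterates until this bound falls below one. Theorem 2.3 lets us stop when it falls below a constant multiple of $m/\log p$.

**Theorem 3.3.** *(Lasso as Initial Estimator) Let $p\ge3$, suppose that Assumption 2 holds with $m\ge8s$, and take $\eta=1/5$ and $\lambda=2\sigma\sqrt{\log p/n}$. There are an absolute constant $C$ and choices of $k$, $R$ and $r$, depending only on $(s,m,p)$, for which the estimator (2.5) with $A=A_r$ equals $\beta^o$ and has the signs of $\beta^*$ with probability at least $1-2/p$, in each of the following cases.*

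*(a) $r=1$ and*

$$\rho\ge\frac{C\sigma}{\kappa}\sqrt{\frac{\log p}{n}}\Big(1+\sqrt{\frac{s\log p}{m}}\Big). \tag{3.4}$$

*(b) $r\le C\log\log p$ and $\rho\ge(C\sigma/\kappa)\sqrt{\log p/n}$.*

Part (a) is a two-step procedure in the original sense. It replaces the factor $\sqrt s$ of the earlier two-step guarantees by at most $\sqrt{\log p}$, and by a constant when $m\ge s\log p$. Part (b) attains the optimal signal strength under an eigenvalue condition of order $s$, using $O(\log\log p)$ convex programs in place of $O(\log s)$.

The Ridge estimator $(\Sigma+\nu I)^{-1}X^TY/n$ also fits this framework. Its error is the bias $-\nu(\Sigma+\nu I)^{-1}\beta^*$ plus a centered Gaussian vector whose coordinates have variance at most $\sigma^2/(4n\nu)$. Suppose that $\theta\le\rho/2$ and $\sigma^2\log p/(n\nu\theta^2)\to0$. Then Assumption 1 holds with $k$ equal to the number of coordinates at which the bias has magnitude at least $\theta/2$. The bias, which Zhang, Jeng and Liu (2008) control in every coordinate, may therefore be large in $k$ of them.

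## IV. The Logarithmic Factor

Without an initial estimator, condition (2.6) asks for $m\gtrsim k\log(1+p/k)$. We now show that no monotone penalty chosen independently of the data can do better.

**Theorem 4.1.** *For every $R>1$ there is $c>0$ with the following property. Let $1/c\le k\le m\le cp$ and $\lambda>0$. Let $\Omega:\mathbb R^p\to\mathbb R$ be a function of $(|b_1|,\dots,|b_p|)$ that is nondecreasing in each argument. Suppose that:*

*(i) $\frac12b^T\Sigma b+\Omega(b)$ is convex for every positive semidefinite $\Sigma$ with diagonal entries at most one and with $h^T\Sigma h\ge\frac14(\|h\|_2^2-\|h\|_1^2/m)$ for all $h$;*

*(ii) whenever $|J|\le k$, $|z_j|\ge R\lambda$ on $J$ and $|z_j|\le\lambda$ off $J$, the vector equal to $z$ on $J$ and to zero elsewhere minimizes $\frac12\|z-b\|_2^2+\Omega(b)$.*

*Then*

$$m\ge ck\log(p/m). \tag{4.1}$$

Condition (ii) asks for the oracle property only under the orthogonal design. By Theorem 2.1 and Lemma 2.2, the penalty (2.4) with $A=\emptyset$, $\kappa=1/4$ and $\eta=1/5$ satisfies (i) and (ii) with $R=8$ whenever (2.6) holds. Hence (2.6) has the optimal order within this class.

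## V. Concluding Remarks

We have shown that the oracle estimator is, with high probability, the solution of one explicit strongly convex program. This holds for $p\gg n$, at the optimal signal strength, and for all signs of the coefficients. An initial estimator serves only to weaken the condition on the design, and it need not be $\ell_\infty$-consistent.

The order of signal strength that we attain was already available from nonconvex and multi-stage methods. What is new is that it is attained by a single convex step, whose solution depends continuously on the response when no initial estimator is used. Our results concern the penalty (2.4) and do not improve the guarantees for the Garrote itself. The procedure needs a lower bound on $\kappa$ and upper bounds on $\sigma$ and on the number of initial mistakes. Finally, Theorem 4.1 does not cover penalties that depend on the data, and we do not know whether the last factor in (3.4) can be removed by another two-step procedure.

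## VI. APPENDIX

*Proof of Theorem 2.1.*

Assume first that $k\ge1$. Let $F_\mu$ denote the criterion (2.5) with the maximum in (2.4) replaced by its value at a fixed $\mu$, so that $F=\max_{\mu\ge\lambda}F_\mu$. Write $u_j=\gamma|b_j|/\mu$.

(1) We first describe the maximizing $\mu$. Since $\eta\le1/5$,

$$0<H_\infty\le\eta(1+\eta)+\tfrac12(1+\eta)^2<1 .$$

Put $D(u)=2H(u)-uH'(u)$. This function is continuous, $D(0)=0$, and $D'=H'-uH''$ except at two points. On $(0,\eta)$ we have

$$H''(u)=\frac{\eta}{\ell\,(u+\eta k/p)}, \tag{6.1}$$

so $uH''(u)\le\eta/\log2<1/3$ and $D'\ge2/3$. On $(\eta,\infty)$ we have $H''\le0\le H'$, so $D'\ge0$. Hence $D$ is nondecreasing and $D(u)\ge\frac23\min(u,\eta)$. Differentiation gives

$$\frac{\partial}{\partial\mu}F_\mu(b)=\frac\mu\gamma\Big(\sum_{j\notin A}D(u_j)-2kH_\infty\Big). \tag{6.2}$$

The expression in parentheses is nonincreasing in $\mu$. It is negative for large $\mu$, uniformly over bounded sets of $b$. The maximum is therefore attained, and $F$ is continuous. At any maximizer the derivative (6.2) is at most zero, which gives

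$$\sum_{j\notin A}\min(u_j,\eta)<3k. \tag{6.3}$$

(2) Fix $b^0$ and a maximizer $\mu$ at $b^0$. With this $\mu$ held fixed, (6.3) remains true on an open ball $B$ around $b^0$. We show that $F_\mu-\frac\eta8\|\cdot\|_*^2$ is convex on $B$.

Subtract from $F_\mu$ the convex function $\lambda\|b_A\|_1+\mu\|b_{A^c}\|_1$. What remains has a Lipschitz gradient, and along any line it is twice differentiable except at finitely many points. Let $Q$ be its second derivative at $b\in B$ in the direction $h$. It suffices to prove $Q\ge\frac\eta4\|h\|_*^2$ wherever $Q$ exists.

Let $U=\{j\notin A:u_j<\eta\}$ and $T=\{j\notin A:u_j\ge\eta\}$. The coordinate penalties have second derivative at least $-\gamma$ on $A\cup T$, and equal to $\gamma H''(u_j)$ on $U$. By (6.3), $\sum_{j\in U}(u_j+\eta k/p)\le4k$. Hence (6.1) and the Cauchy–Schwarz inequality give

$$Q\ge h^T\Sigma h-\gamma\|h\|_2^2+\frac{\gamma\eta}{4k\ell}\|h_U\|_1^2 . \tag{6.4}$$

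Also by (6.3), $|T|\le3k/\eta$, so $T\cup(A\setminus S)$ has at most $3.2k/\eta$ elements. This set and $U$ together cover $S^c$. Therefore

$$\|h_{S^c}\|_1^2\le2\|h_U\|_1^2+\frac{6.4k}{\eta}\|h\|_2^2 .$$

Using (2.6) and $\gamma\ge4\kappa/5$, we obtain

$$\frac\kappa m\|h_{S^c}\|_1^2\le\frac{2\kappa\eta}{13k\ell}\|h_U\|_1^2+\frac{6.4\,\kappa\eta}{13}\|h\|_2^2\le\frac{\gamma\eta}{4k\ell}\|h_U\|_1^2+\frac{\kappa\eta}{2}\|h\|_2^2 . \tag{6.5}$$

Apply (2.2) to a fraction $1-\eta/4$ of the term $h^T\Sigma h$ in (6.4), and then use (6.5). This yields

$$Q\ge\frac\eta4h^T\Sigma h+\Big[\Big(1-\frac\eta4\Big)-(1-\eta)-\frac\eta2\Big]\kappa\|h\|_2^2=\frac\eta4\|h\|_*^2 . \tag{6.6}$$

(3) We pass from local to global convexity. Let $G$ be the function (2.7). We have $F\ge F_\mu$, with equality at $b^0$. By step (2), at every point $b^0$ the function $G$ therefore has an affine minorant on a neighborhood of $b^0$ that is exact at $b^0$.

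Suppose that $G$ is not convex. Restrict it to a suitable segment and subtract the chord. This gives a continuous function $g$ on $[0,1]$ with $g(0)=g(1)=0$ and $\max g>0$. Let $x_0\in(0,1)$ be the smallest maximizer. For some $a$ we have $g(x)\ge g(x_0)+a(x-x_0)$ near $x_0$. Maximality forces $a=0$. Points slightly to the left of $x_0$ are then also maximizers, a contradiction. Hence $G$ is convex.

If $k=0$, then $A\subseteq S$ and only directions $h$ supported in $S$ occur. For these, $Q\ge h^T\Sigma h-\gamma\|h\|_2^2$ and $h^T\Sigma h\ge\kappa\|h\|_2^2$, which again give $Q\ge\frac\eta4\|h\|_*^2$. □

Two consequences are used below. First, if $\mu$ is a maximizer at $b^0$, any subgradient at $b^0$ of the restriction of $F_\mu$ to $B$ supports $F$ on $B$. By convexity it belongs to $\partial F(b^0)$. Second, strong convexity and $0\in\partial F(\widehat\beta^{Con})$ give

$$\frac\eta4\|b-\widehat\beta^{Con}\|_*^2\le g^T(b-\widehat\beta^{Con})\qquad\text{for all }g\in\partial F(b). \tag{6.7}$$

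*Proof of Lemma 2.2.*

Let $k\ge1$. The vector $\beta^o$ has at most $k$ nonzero entries outside $A$, and $D\le2H_\infty$. By (6.2), $\mu=\lambda$ is a maximizer at $\beta^o$. We construct $g\in\partial F(\beta^o)$ from $F_\lambda$, one coordinate at a time.

For $j\notin S$, the subdifferential of the coordinate penalty at zero is $[-\lambda,\lambda]$. By (2.8) we may take $g_j=0$. When $k=0$ we have $A=S$, and the constraint $b_{S^c}=0$ allows the same choice.

For $j\in S$, the partial derivative of the squared error vanishes. We take $g_j$ to be the derivative of $\psi$ or $\varphi_\lambda$ at $\beta_j^o$, and $g_j=0$ if $\beta_j^o=0$. Then $|g_j|\le(1+\eta)\lambda$, and $g_j=0$ as soon as $|\beta^o_j|\ge(1+2\eta)\lambda/\gamma$.

Since $(1+2\eta)/(1-\eta)\le1+4\eta$, at most $w$ entries of $g$ are nonzero. By (6.7),

$$\|\widehat\beta^{Con}-\beta^o\|_2\le\frac{4\|g\|_2}{\eta\kappa}\le\frac{4(1+\eta)\lambda\sqrt w}{\eta\kappa},$$

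and (2.9) follows. □

*Proof of Theorem 2.3.*

Assumption 2 implies $\Sigma_{SS}\succeq\kappa I$. For $j\in S$, the error $\beta_j^o-\beta_j^*$ is thus centered normal with variance at most $\sigma^2/(n\kappa)$. The residual $Y-X\beta^o$ is an orthogonal projection of $\epsilon$, so each $X_j^T(Y-X\beta^o)/n$ is centered normal with variance at most $\sigma^2/n$.

A standard normal variable $Z$ satisfies $P(|Z|>x)\le e^{-x^2/2}$. By a union bound, with probability at least $1-2e^{-t}$,

$$\frac1n\|X^T(Y-X\beta^o)\|_\infty\le\sigma\sqrt{\frac{2(\log p+t)}n},\qquad\|\beta^o-\beta^*\|_\infty\le\sigma\sqrt{\frac{2(\log s+t)}{n\kappa}} . \tag{6.8}$$

On this event, (2.10) gives (2.8), $w=0$ and $\mathsf{sign}(\beta^o)=\mathsf{sign}(\beta^*)$. If also $|A\triangle S|\le k$, Lemma 2.2 gives $\widehat\beta^{Con}=\beta^o$. For $k=0$ the lemma does not use (2.8). □

*Proof of Corollary 3.1.*

Part (a) is Theorem 2.3 with $|A\triangle S|=s\le k$.

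For (b), note that $\ell\ge\log2$, so we may let $\eta\to0$ slowly enough that (2.6) holds. Take $t=\log\log p$ and $\lambda=\sigma\sqrt{2(\log p+t)/n}$. Since $\kappa\le1$, the lower bound on $\rho$ in (2.10) is at most $1+o(1)$ times the right side of (3.1) with $c=0$.

For (c), let $h=\widehat\beta^{Con}(Y')-\widehat\beta^{Con}(Y)$. The criteria for $Y$ and $Y'$ differ by an affine function, so $X^T(Y'-Y)/n$ is a subgradient of the criterion for $Y$ at $\widehat\beta^{Con}(Y')$. By (6.7),

$$\frac\eta4\|h\|_*^2\le\frac1n(Y'-Y)^TXh\le\frac1{\sqrt n}\|Y-Y'\|_2\,\|h\|_* ,$$

which is (3.2). □

*Proof of Lemma 3.2.*

We use induction on $r$, starting from $|A_0\triangle S|=s$. Write $A=A_{r-1}$, $d=|A\triangle S|\le s$ and $h=\widehat\beta^{(r)}-\beta^o$.

Let $v=X^T(Y-X\beta^o)/n$, so that $v_S=0$ and $\|v\|_\infty\le\lambda$. The KKT condition for (3.3) reads $\Sigma h=v-g$, where $g_j=0$ on $A$ and $g_j\in2\lambda\,\partial|\widehat\beta^{(r)}_j|$ off $A$. Taking the inner product with $h$ gives

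$$h^T\Sigma h\le\lambda\|h_{S^c}\|_1+2\lambda\|h_{S\setminus A}\|_1-2\lambda\|h_{S^c\setminus A}\|_1=2\lambda\|h_{A\triangle S}\|_1-\lambda\|h_{S^c}\|_1 . \tag{6.9}$$

It follows that $\|h_{S^c}\|_1^2\le4d\|h\|_2^2\le\frac m2\|h\|_2^2$. Then (2.2) and (6.9) give $\frac\kappa2\|h\|_2^2\le2\lambda\sqrt d\,\|h\|_2$, that is, $\|h\|_2\le4\lambda\sqrt d/\kappa$. Every $j\in A_r\triangle S$ has $|h_j|\ge4R\lambda/\kappa$. Hence $|A_r\triangle S|\le d/R^2$. □

*Proof of Theorem 3.3.*

Put $L=\max\{5,\log(1+p)\}$ and $k=\min\{s,\lfloor m/(65L)\rfloor\}$. Then (2.6) holds, and

$$\frac{s}{k+1}\le\max\Big\{1,\frac{65sL}{m}\Big\}\le9L .$$

For (a), take $r=1$ and $R^2=2s/(k+1)\ge1$. For (b), take $R=2$ and the smallest $r\ge1$ with $4^r>s/(k+1)$. In both cases $sR^{-2r}<k+1$.

Work on the event (6.8) with $t=\log p$, which has probability at least $1-2/p$. There (2.8) holds and $\|\beta^o-\beta^*\|_\infty\le\lambda/\kappa$. For $C$ large enough, the hypothesis on $\rho$ gives $\rho\ge(8R+1)\lambda/\kappa$. So $\beta^o$ has the correct signs and $\min_{j\in S}|\beta_j^o|\ge8R\lambda/\kappa$. Lemma 3.2 now gives $|A_r\triangle S|\le k$, and Lemma 2.2 applies with $w=0$. □

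*Proof of Theorem 4.1.*

The argument applies convexity along a dyadic martingale, in the spirit of Pisier (1975). By rescaling, assume $\lambda=1$. Averaging over permutations of the coordinates preserves all hypotheses, so assume also that $\Omega$ is symmetric. Throughout, $c$ is taken small enough in terms of $R$.

(1) We claim that $\Omega$ is convex along every direction $h\ne0$ with $\|h\|_1^2\ge2m\|h\|_2^2$. Put $M=I-h\,\mathsf{sign}(h)^T/\|h\|_1$ and $\Sigma=M^TM/2$. For every $v$ we have $\|v-Mv\|_2\le\|v\|_1/\sqrt{2m}$, so

$$\|v\|_2^2\le4v^T\Sigma v+\|v\|_1^2/m .$$

The diagonal entries of $\Sigma$ are at most $(1+1/\sqrt{2m})^2/2\le1$, because $m\ge3$. Thus (i) applies to $\Sigma$. Since $\Sigma h=0$, the claim follows.

(2) Let $\beta$ have support $J$ with $|J|\le k$ and all nonzero entries at least $R$. Apply (ii) with $z=\beta$ on $J$ and $z=\mathsf{sign}(b)$ off $J$. This gives, for all $b$,

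$$\Omega(b)\ge\Omega(\beta)+\|b_{J^c}\|_1-\tfrac12\|b-\beta\|_2^2 . \tag{6.10}$$

For two such vectors with the same support, $|\Omega(\beta)-\Omega(\beta')|\le\frac12\|\beta-\beta'\|_2^2$. These vectors form a convex set, so $\Omega$ is constant on it. Call the value $\omega_{|J|}$. For $i<k$,

$$\tfrac12\le\omega_{i+1}-\omega_i\le\tfrac12R^2 . \tag{6.11}$$

The lower bound follows from monotonicity and (6.10) with $b=\beta+e_j$, $j\notin J$. The upper bound follows from (6.10) with $b$ obtained from $\beta$ by setting to zero an entry equal to $R$.

(3) Put $k_1=\lfloor k/2\rfloor$, $k_2=\lfloor k_1/(16R^2)\rfloor\ge1$ and $a=k_2R$. For $x\ge0$ and $k_2\le N\le p-k_1$, let $W(x,N)$ be the value of $\Omega$ at a vector with $k_1$ entries equal to $x$, another $N$ entries equal to $a/N$, and zeros elsewhere. By (6.10),

$$W(R,N)\ge\omega_{k_1}-\frac{a^2}{2N}\ge\omega_{k_1}-\tfrac12k_2R^2 . \tag{6.12}$$

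The vector defining $W(x,N)$ is an average of vectors with the same $k_1$ entries equal to $x$ and $k_2$ further entries equal to $R$. At each of these, $\Omega$ is at most $\omega_{k_1+k_2}$, and it equals $\omega_{k_2}$ if $x=0$. By (i) with $\Sigma=I$, the function $\frac12\|b\|_2^2+\Omega(b)$ is convex. Together with (6.11), this gives

$$W(x,N)\le\omega_{k_1}+k_2R^2-\tfrac12k_1\,\mathbf 1\{x=0\}. \tag{6.13}$$

(4) Let $N\ge4m$ be even and let $0\le d\le\min\{x,\,a/\sqrt{4mk_1}\}$. Take $h$ equal to $d$ on the first block, to $a/N$ on half of the second block, and to $-a/N$ on the other half. Then

$$\|h\|_2^2=k_1d^2+\frac{a^2}N\le\frac{a^2}{2m}\le\frac{\|h\|_1^2}{2m}.$$

By step (1),

$$W(x,N)\le\tfrac12W(x+d,N/2)+\tfrac12W(x-d,N/2). \tag{6.14}$$

Let $L$ be the largest integer with $k_1+2^L\lceil2m\rceil\le p$. Then $L\ge\log_2(p/(12m))\ge2$. Put $q=\lfloor\sqrt{L/2}\rfloor$, and suppose for contradiction that $4mk_1\le q^2k_2^2$. This says that $R/q\le a/\sqrt{4mk_1}$.

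Let $(x_i)$ be a symmetric random walk with steps $\pm R/q$, started at $R$ and stopped on reaching $0$ or $2R$. Its expected stopping time is $q^2\le L/2$. By Markov's inequality and symmetry, $P(x_L=0)\ge1/4$.

Apply (6.14) $L$ times, with $d=R/q$ before stopping and $d=0$ afterwards. We obtain

$$W(R,2^L\lceil2m\rceil)\le E\,W(x_L,\lceil2m\rceil).$$

By (6.12) and (6.13), this implies $k_1/8\le\frac32k_2R^2\le\frac{3}{32}k_1$, which is false. Hence $m>q^2k_2^2/(4k_1)$. Since $q^2\ge L/8$ and $k_2\ge k_1/(32R^2)$, inequality (4.1) follows. □
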